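# Small Divisors and Sharp Convergence Rates for Kernel Adaptive Estimation over Invariant Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular visits to the kernel centers guarantee parameter convergence for adaptive estimators in a reproducing kernel Hilbert space (RKHS). This paper determines how long convergence takes for quasi-periodic motion, with frequency vector $\omega$, on a smooth invariant torus of dimension $k\ge2$. The kernel is of Matérn type with Sobolev order $s$. The error is the worst-case root mean square, over $[0,T]$, of the $L^2$ function error. Put $\ell_j(T)=\min_{n\in\mathbb Z^k\setminus0}(|n|^{2s}+T|n\cdot\omega|^j)$. If $\omega$ is Diophantine with exponent below $s$, the gradient law has error of exact order $\ell_2(T)^{-1/2}$ for every fixed choice of gains. For $k\ge3$ this is polynomially slower than averaging predicts. For every nonresonant $\omega$, the best error among all laws that move the estimate along the kernel at the current state has exact order $\ell_1(T)^{-1/2}$. Gains tuned to $T$ and $\omega$ attain this order. Under the Diophantine condition, so does the time average of the fixed-gain estimate. We also prove lower bounds for every nonzero smooth initial error.

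## I. Introduction

An adaptive estimator identifies an unknown nonlinearity online from one trajectory of the plant. Convergence of the estimate is usually derived from a persistence of excitation (PE) condition [1], [2]. Such a condition guarantees that a given finite set of parameters converges. It does not tell us how long we must wait to know the nonlinearity to a prescribed accuracy, because finer accuracy requires more regressors and the PE constants change with them.

### A. Excitation and Speed of Convergence

Kurdila, Narcowich and Ward showed that radial basis functions are persistently excited when the trajectory returns regularly to each center [3]. Deterministic learning theory builds on this fact [4], [5], and Yuan and Wang bound its speed through the PE constants [6]. In the RKHS embedding method [7], the estimate evolves in an infinite-dimensional space. Its PE conditions are studied in [8], [9] and its approximation by finitely many centers in [10]. A closely related law is analyzed in [11].

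Our starting point is the work of Paruchuri, Guo and Kurdila [12]. They proved the visiting criterion on embedded manifolds and observed that the dependence of their constants on the number of centers remains to be controlled. The PE constants cannot be uniform in that number, since the Gram operator of a time window is compact [13].

Two classical tools address speed. Worst-case bounds, which go back to Sondhi and Mitra [14], deteriorate as the PE window grows. Chitour, Mason and Prandi construct signals for which bounds of this kind have the correct order [15]. Averaging [16] instead predicts, for small adaptation gains, a rate that depends on long-run statistics and not on the window. Nonparametric rates are known for independent samples [17] and for least squares along a noisy trajectory [18]. We know of no earlier matching bounds for the estimator of [12] along a deterministic trajectory on a manifold of dimension at least two.

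### B. Summary of New Results

Theorem 1 turns the visiting condition of [12] into a convergence rate on any smooth compact invariant manifold, uniformly in the centers. The remaining results concern quasi-periodic tori, the basic manifolds on which that condition holds for every choice of centers. They cover Matérn kernels restricted to arbitrary smoothly embedded tori, so the kernel need not be translation invariant.

Let $\Delta(h)$ be the window needed to visit every ball of radius $h$. Roughly speaking, the worst-case time needed to reach accuracy $h^s$ is as follows.

| Estimator | Time | Assumption on $\omega$ |
|---|---|---|
| Gradient law with any fixed gains (Theorem 3) | of order $h^{-2s}\Delta(h)^2$ | Diophantine exponent below $s$ |
| Best law of the form $\dot{\hat f}=y(t)K_{x(t)}$ (Theorem 2) | of order $h^{-2s}\Delta(h)$ | nonresonant |
| Time average of the fixed-gain estimate (Theorem 5) | at most of order $h^{-2s}\Delta(h)$ | Diophantine exponent below $s$ |

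The window in [12] therefore governs the speed of learning, although the long-run statistics of the trajectory do not depend on it. The reason is that $e^{im\cdot x}$ varies slowly along the trajectory when $m\cdot\omega$ is small. The estimator cancels its value at the current state by adjusting coarse modes, and little error signal remains from which to learn the function itself. Theorems 2 and 4 show that small divisors also limit the speed for every nonzero smooth initial error.

Several ingredients have precedents. The summation of small divisors is Rüssmann's [19], and Lemma 3 is a version of known ergodization estimates [20], [21]. Lemma 4 is in the spirit of Goh's transformation in singular control [22]. Decay rates that depend on arithmetic occur for pointwise damped waves [23], and averaging of estimates is used in [4], [24]. The main new construction is the almost conserved quantity of Lemma 8.

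Section II fixes the setting. Section III proves the upper bounds, Section IV treats general learning laws, and Section V treats fixed gains. Section VI gives an example and Section VII concludes.

## II. Review of Adaptive Estimation in RKHS

### A. The Estimator and Its Error

Consider the plant $\dot x=Ax+Bf(x)$ in $\mathbb R^d$, with $A$ Hurwitz, $0\ne B\in\mathbb R^d$, and the state measured exactly. The trajectory lies in a smooth, compact, connected invariant manifold $M$ of dimension $k$ without boundary. The flow $\varphi_t$ on $M$ is smooth.

Write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r(M)$, so that $\|\cdot\|_0$ is the $L^2$ norm. Let $\mathcal H$ be the RKHS of a kernel $K$ on $M$, and put $K_x=K(x,\cdot)$. We assume that $\mathcal H=H^s(M)$ with equivalent norms, where $s>k/2$.

Let $A^TP+PA=-Q$ with $Q$ positive definite. For gains $\sigma,\Gamma>0$ and $\tilde x=x-\hat x$, the estimator is
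$$\dot{\hat x}=Ax+B\hat f(t,x)-\sigma A\tilde x,\qquad \dot{\hat f}=y(t)\,\Pi K_{x(t)},\qquad y=\Gamma^{-1}B^TP\tilde x .$$
For $\sigma=1$ this is the gradient law of [12]. With $g=f-\hat f$, the error equations are
$$\dot{\tilde x}=\sigma A\tilde x+Bg(t,x(t)),\qquad \dot g=-y\,\Pi K_{x(t)}. \tag{1}$$

Unless centers are mentioned, $\Pi$ is the identity. For a finite set of centers $\Omega$, it is the orthogonal projection onto $\mathcal H_\Omega=\operatorname{span}\{K_x:x\in\Omega\}$, and we take $g(0)\in\mathcal H_\Omega$. In that case (1) is the error system without the forcing due to approximation error.

The function $V=\Gamma^{-1}\tilde x^TP\tilde x+\|g\|_{\mathcal H}^2$ satisfies $\dot V=-\sigma\Gamma^{-1}\tilde x^TQ\tilde x$. If $V(0)\le1$, then
$$\|g(t)\|_{\mathcal H}\le1,\qquad \int_0^\infty|\tilde x|^2dt\le \frac{C\Gamma}{\sigma},\qquad \int_0^\infty\|\dot g\|_{\mathcal H}^2dt\le\frac{C}{\Gamma\sigma}, \tag{2}$$
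with $C$ independent of the gains and centers. Along a given trajectory, we measure convergence by
$$\mathcal E(T)=\sup_{V(0)\le1}\Big(\frac1T\int_0^T\|g(t)\|_0^2\,dt\Big)^{1/2}.$$
The same quantity with centers $\Omega$ is denoted $\mathcal E_\Omega(T)$.

A *scalar law* is any update $\dot{\hat f}=y(t)K_{x(t)}$ with locally integrable real $y$, however $y$ is generated. This includes time-varying gains, normalization, filtering and dead zones. It does not include leakage, least squares or updates at recorded states. A lower bound for the worst-case error of every scalar law is
$$\mathcal E_*(T)=\sup_{\|g(0)\|_{\mathcal H}\le1}\ \inf_y\Big(\frac1T\int_0^T\|g(t)\|_0^2\,dt\Big)^{1/2},\qquad \dot g=-yK_{x(t)}.$$
In particular, $\mathcal E_*\le\mathcal E$ for all gains.

Positive constants $c,C$ may change from line to line. They never depend on $T$, on $x(0)$, or on the scales $h$, $R$ and $|m|$ used below.

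### B. Invariant Tori

Except in Lemma 2 and Theorem 1, $M$ is a smoothly embedded torus $\mathbb T^k=\mathbb R^k/2\pi\mathbb Z^k$ with $k\ge2$, and $x(t)=x(0)+\omega t$ in its angle coordinates. Integrals over $M$ use normalized Haar measure. For $n\in\mathbb Z^k$ put
$$e_n(x)=e^{in\cdot x},\qquad \omega_n=n\cdot\omega,\qquad \langle n\rangle=1+|n|.$$
We assume that $\omega$ is *nonresonant*, that is, $\omega_n\ne0$ for $n\neq0$. Define
$$\Psi(R)=\max_{0<|n|\le R}|\omega_n|^{-1},\qquad \ell_j(T)=\min_{n\ne0}\big(|n|^{2s}+T|\omega_n|^j\big),\quad j=1,2.$$
On a set of lattice points of diameter at most $R$, the numbers $\omega_n$ are at least $1/\Psi(R)$ apart.

Dirichlet's pigeonhole argument gives
$$\Psi(R)\ge cR^{k-1},\qquad\text{and hence}\qquad \ell_j(T)\le CT^{2s/(2s+j(k-1))}\quad(R,T\ge1). \tag{3}$$
Thus $\ell_j(T)=o(T)$, and a minimizer $m$ in $\ell_j(T)$ satisfies $\omega_m\to0$ and $|m|\to\infty$ as $T\to\infty$. In particular, $\ell_j(T)\to\infty$. Directly from the definition,
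$$R^{2s}=\tfrac12\ell_j(T)\quad\Longrightarrow\quad \Psi(R)^j\le 2T/\ell_j(T). \tag{4}$$

### C. Kernels on a Torus

The integral operator $\mathcal Cu=\int K_xu(x)\,dx$ extends to the Riesz isomorphism $H^{-s}\to\mathcal H$. With $\Lambda=\mathcal C^{-1}$ we have $(g,u)_{\mathcal H}=\int g\,\Lambda u$. We extend this product bilinearly to complex functions.

Say that an operator has *weight* $w$ if its Fourier matrix entry from mode $l$ to mode $l'$ is bounded by $C_Lw(l)\langle l-l'\rangle^{-L}$ for every $L$. By the inequalities of Peetre and Young, the $H^r$ norm of the image of $u$ is then at most $C_r\|\sum_lw(l)\hat u(l)e_l\|_r$, for every real $r$.

**Condition 1.** The operator $\mathcal C$ has weight $\langle l\rangle^{-2s}$.

This is what we mean by a kernel of Matérn type. We assume it whenever $M$ is a torus.

**Lemma 1.** *The Matérn kernel of smoothness $\varsigma>0$ on $\mathbb R^d$, restricted to any smoothly embedded $k$-torus, satisfies the above assumptions with $s=\varsigma+k/2$.*

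*Proof.* The identity $\mathcal H=H^s(M)$ is the trace theorem [25]. The kernel is smooth off the diagonal. Near the diagonal, the squared Euclidean distance between points with angles $x,x'$ is $(x-x')^T\Theta(x-x')$, where $\Theta=\Theta(x,x')$ is smooth and positive definite. The $k$-dimensional Fourier representation of the Matérn function gives, for some $a>0$,
$$K(x,x')=c\int_{\mathbb R^k}e^{i(x-x')\cdot\xi}\,(a+\xi^T\Theta^{-1}\xi)^{-s}(\det\Theta)^{-1/2}\,d\xi .$$
So $\mathcal C$ and its iterated commutators with the angular derivatives are pseudodifferential operators of order $-2s$ [26]. They map $H^{-2s}$ boundedly to $L^2$. Each commutator multiplies the matrix entry by a component of $i(l'-l)$, which gives Condition 1. ∎

Condition 1 is equivalent to smoothness of the conjugates of $\mathcal C$ by translations, as a family of operators $H^{-s}\to H^s$. Inversion preserves smoothness, so $\Lambda$ has weight $\langle l\rangle^{2s}$. The operator $\mathcal C_n=e_n\mathcal Ce_{-n}$ has weight $\langle l-n\rangle^{-2s}$, uniformly in $n$. For $0\le r\le2s$ and $m\ne0$ we therefore have
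$$|(g,u)_{\mathcal H}|\le C\|g\|_{2s-r}\|u\|_r,\qquad \|\mathcal C_nu\|_{2s}\le C\langle n\rangle^{-2s}\|u\|_{4s}, \tag{5}$$
together with the elementary bounds
$$\|e_mu\|_r\le C(|m|^r\|u\|_0+\|u\|_r),\qquad \|e_mu\|_{-s}\le C|m|^{-s}\|u\|_s. \tag{6}$$

## III. Convergence Rates from the Visiting Condition

The following is the hypothesis of [12, Theorem 4], imposed at every point of $M$.

**Condition 2.** In every time interval of length $\Delta\ge1$, the trajectory spends time at least $\tau_0>0$ in each closed geodesic ball of radius $h$.

We use the sampling inequality of [27], applied in finitely many charts. There is $h_0\in(0,1]$ such that, if $h\le h_0$ and every point of $M$ is within $3h$ of a finite set $Y$, then
$$\|u\|_0^2\le Ch^k\sum_{x\in Y}|u(x)|^2+Ch^{2s}\|u\|_s^2\qquad(u\in H^s).$$

**Lemma 2.** *If Condition 2 holds with $h\le h_0$, then for all $u\in\mathcal H$ and $t\ge0$,*
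$$\|u\|_0^2\le\frac{Ch^k}{\tau_0}\int_t^{t+\Delta}|u(x(t'))|^2dt'+Ch^{2s}\|u\|_s^2 .$$

*Proof.* Take a maximal set of points with mutual distances greater than $2h$. The closed balls of radius $h$ about them are disjoint. Let $Y$ contain one minimizer of $|u|$ from each ball. Every point of $M$ is within $3h$ of $Y$, and the integral is at least $\tau_0\sum_Y|u|^2$. ∎

**Theorem 1.** *Let $M$ be any manifold as in Section II-A, and suppose Condition 2 holds with $h\le h_0$. Then for all $T>0$,*
$$\mathcal E(T)^2\le \frac{Ch^k\Delta}{\tau_0\,T}\Big(\frac{\Gamma}{\sigma h^2}+\Gamma\sigma+\frac{\Delta^2}{\Gamma\sigma}\Big)+Ch^{2s}.$$
*The same bound holds for $\mathcal E_\Omega$. The constant is independent of $\sigma$, $\Gamma$ and $\Omega$.*

*Proof.* Choose $\chi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Define $Su=\int\chi(\tau)\,u\circ\varphi_{h\tau}\,d\tau$. Then
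$$\|Su\|_s\le C\|u\|_s,\qquad \|u-Su\|_0\le Ch^s\|u\|_s. \tag{7}$$
The second bound follows from Taylor's formula at order $\lceil s\rceil$ and interpolation with $L^2$.

Let $V(0)\le1$ and $v(t)=(Sg(t))(x(t))$. Up to an error of at most $C\int_t^{t+h}\|\dot g\|_{\mathcal H}$, the number $v(t)$ equals
$$v_1(t)=\int\chi(\tau)\,g(t+h\tau,x(t+h\tau))\,d\tau.$$
By (1) and integration by parts,
$$Bv_1(t)=-\int\big(h^{-1}\chi'(\tau)+\chi(\tau)\sigma A\big)\tilde x(t+h\tau)\,d\tau .$$
Young's inequality and (2) now give
$$\int_0^\infty v^2dt\le C\Big(\frac{\Gamma}{\sigma h^2}+\Gamma\sigma+\frac{h^2}{\Gamma\sigma}\Big). \tag{8}$$

For $t\le t'\le t+\Delta$, the Cauchy–Schwarz inequality gives
$$|(Sg(t))(x(t'))|^2\le2v(t')^2+C\Delta\int_t^{t+\Delta}\|\dot g\|_{\mathcal H}^2 .$$
The integral of the right side over $t'\in[t,t+\Delta]$ and $t\in[0,T]$ is at most $2\Delta\int_0^\infty v^2+C\Delta^3/(\Gamma\sigma)$. Apply Lemma 2 to $Sg(t)$, integrate in $t$, and use (7) and (8). ∎

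**Lemma 3.** *On a torus there is a constant $L\ge1$ such that, for all large $R$, Condition 2 holds with $h=L/R$, $\Delta=L\Psi(R)$ and $\tau_0=c\Delta h^k$.*

*Proof.* Given a ball of radius $h$, rescale a fixed bump to obtain $0\le\psi\le1$, supported in the ball, with $\hat\psi(0)=c_0h^k$ and $|\hat\psi(n)|\le Ch^k(1+h|n|)^{-k-1}$. Integrate $\psi(x(t))$ against the tent function of height one on the time interval. Expanding $\psi$ in its Fourier series shows that the time spent in the ball is at least
$$\Delta h^k\Big[\frac{c_0}2-C\sum_{n\ne0}(1+h|n|)^{-k-1}\min\{1,(\Delta\omega_n)^{-2}\}\Big].$$

Tile $\mathbb R^k$ by cubes of diameter $R$, indexed by $j\in\mathbb Z^k$, with cube $0$ centered at the origin. Within a cube, the numbers $\Delta\omega_n$ are at least $L$ apart. Cube $0$ contains $n=0$, so it contributes at most $4L^{-2}$ to the sum. Cube $j\ne0$ contributes at most $C(L|j|)^{-k-1}$. For large $L$ the bracket exceeds $c_0/4$. ∎

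**Corollary 1.** *For every nonresonant $\omega$ and all large $T$:*

1. *With fixed gains, $\mathcal E(T)$ and $\mathcal E_\Omega(T)$ are at most $C\ell_2(T)^{-1/2}$, uniformly in $\Omega$.*
2. *With $\sigma=(\ell_1(T)/2)^{1/(2s)}$ and $\Gamma=T/(\sigma\ell_1(T))$, we have $\mathcal E(T)\le C\ell_1(T)^{-1/2}$.*

*Proof.* Choose $R$ as in (4) and combine Lemma 3 with Theorem 1. In the first case $h^{-1}\le C\Delta$ by (3), so the squared error is at most $C\Psi(R)^2/T+CR^{-2s}\le C/\ell_2$. In the second case $\sigma=R$, and each of the three terms in parentheses in Theorem 1 is at most $CT/\ell_1$. ∎

## IV. A Speed Limit for Scalar Laws

A scalar law moves the estimate orthogonally to every function that vanishes at the current state. For $m\ne0$ and $p\in H^{2s}$, define
$$U(t)=\big(e_m-e_m(x(t))\big)p,\qquad \mathcal I(t)=(g(t),U(t))_{\mathcal H}. \tag{9}$$
The function $U(t)$ vanishes at $x(t)$, and it changes slowly when $\omega_m$ is small.

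**Lemma 4.** *For every scalar law,*
$$|\mathcal I|\le C|m|^{2s}\|p\|_{2s}\|g\|_0,\qquad |\dot{\mathcal I}|\le C|\omega_m|\,\|p\|_{2s}\|g\|_0 .$$
*The first bound holds for any $g\in\mathcal H$.*

*Proof.* We have $(\dot g,U)_{\mathcal H}=-y\,U(t)(x(t))=0$. Hence $\dot{\mathcal I}=-i\omega_me_m(x(t))(g,p)_{\mathcal H}$. Both bounds follow from (5) and (6). ∎

**Theorem 2.** *For every nonresonant $\omega$ and all large $T$,*
$$c\,\ell_1(T)^{-1/2}\le\mathcal E_*(T)\le C\,\ell_1(T)^{-1/2}.$$
*Moreover, for each nonzero $g(0)\in C^\infty(M)$ there is $c>0$ such that every scalar law satisfies $\frac1T\int_0^T\|g\|_0\,dt\ge c/\ell_1(T)$ for all large $T$.*

*Proof.* The upper bound is Corollary 1. Let $m$ be a minimizer in $\ell_1(T)$, and let $T'\le T$. Average the inequality $|\mathcal I(0)|\le|\mathcal I(t)|+\int_0^{T'}|\dot{\mathcal I}|$ over $t\in[0,T']$. By Lemma 4,
$$|\mathcal I(0)|\le C\|p\|_{2s}\big(|m|^{2s}+T'|\omega_m|\big)\frac1{T'}\int_0^{T'}\|g\|_0\,dt. \tag{10}$$

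Take $p=1$, so that $\|U(0)\|_{\mathcal H}\ge c|m|^s$. Let $g(0)$ be the larger of the real and imaginary parts of $U(0)$, normalized in $\mathcal H$. Then $|\mathcal I(0)|\ge c|m|^s$. With $T'=\min\{T,|m|^{2s}/|\omega_m|\}$, inequality (10) and Cauchy–Schwarz give
$$\frac1T\int_0^T\|g\|_0^2\,dt\ge c\,\frac{T'}{T}\,|m|^{-2s}\ge\frac c{\ell_1(T)}$$
for every $y$.

For smooth nonzero $g(0)$, take $p=g(0)$ and $T'=T$. By the Riemann–Lebesgue lemma, $(g(0),e_mp)_{\mathcal H}=\int e_m\,p\,\Lambda g(0)$ tends to zero. Thus $|\mathcal I(0)|\to\|g(0)\|_{\mathcal H}^2$, and (10) gives the claim. ∎

Remarks on Theorem 2:

1. The lower bounds hold even if $y$ is computed with full knowledge of $f$. They come from the direction of the update.
2. Together with Corollary 1, the theorem shows that the gradient law with two tuned constants is optimal in order among all scalar laws.

## V. Implications of Small Divisors for Fixed Gains

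In this section the gains are fixed and constants may depend on them. We absorb $\sigma$ into $A$ and $Q$ in (1).

**Condition 3.** There is $\nu<s$ such that $|\omega_n|\ge c|n|^{-\nu}$ for all $n\ne0$.

Lemma 4 allows $\mathcal I$ to change on the time scale $|m|^{2s}/|\omega_m|$. We show that, for a suitable $p$, the gradient law only rotates $\mathcal I$ on that scale. Its modulus survives until times of order $|m|^{2s}/\omega_m^2$. The next two lemmas select $m$ and $p$.

**Lemma 5.** *Under Condition 3,*
$$\sum_{0<|n|\le R}\omega_n^{-2}\le CR^{2\nu},\qquad \sum_{n\ne0}|n|^{-2s}\big(\omega_n^{-2}+|\omega_n|^{-1}\big)<\infty. \tag{11}$$
*For every sufficiently large $m_0\in\mathbb Z^k$ with $|\omega_{m_0}|\le\frac12$, there is $m$ with $|m-m_0|\le|m_0|/2$, $|\omega_m|\le|\omega_{m_0}|$ and*
$$\sum_{n\ne0,m}|n-m|^{-2s}|\omega_n|^{-1}\le C. \tag{12}$$

*Proof.* The numbers $\omega_n$ with $|n|\le R$ include zero and are at least $cR^{-\nu}$ apart. This gives the first bound in (11). The second follows by dyadic summation, using $|\omega_n|^{-1}\le1+\omega_n^{-2}$ and $2s>k$.

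Start with $m=m_0$. Whenever some $n$ has $|n-m|\le|m|^{1/2}$ and $|\omega_n|<\omega_m^2$, replace $m$ by $n$. After $i$ replacements, $|\omega_m|\le2^{-2^i}$. While $|m|\le2|m_0|$, Condition 3 allows only $O(\log\log|m_0|)$ replacements, each of length at most $(2|m_0|)^{1/2}$. So the process stops with $|m-m_0|\le|m_0|/2$.

We claim that $|\omega_n|\ge c|j|^{-2\nu}$ for $n\ne0,m$, where $j=n-m$. There are three cases.

- If $|j|>|m|^{1/2}$, then $|n|\le2|j|^2$ and Condition 3 applies to $n$.
- If $|\omega_j|\ge2|\omega_m|$, then $|\omega_n|\ge|\omega_j|/2$ and Condition 3 applies to $j$.
- Otherwise the stopping rule gives $|\omega_n|\ge\omega_m^2\ge\omega_j^2/4$, and Condition 3 again applies to $j$.

The shell $R\le|n-m|<2R$ contains $O(R^k)$ points, and their frequencies are at least $cR^{-\nu}$ apart. Its contribution to (12) is therefore at most $CR^{-2s}(R^{2\nu}+R^\nu\log2R)$. This is summable over $R=1,2,4,\dots$. ∎

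**Lemma 6.** *Let $u\ne0$ be real and smooth. For all large $|m|$ there are a complex function $p$ and a number $\kappa$ with*
$$\mathcal C(e_m\Lambda p)=\kappa\,e_mp,\qquad c|m|^{-2s}\le\kappa\le C|m|^{-2s}, \tag{13}$$
$$\|p\|_{\mathcal H}=1,\qquad\|e_mp\|_{\mathcal H}=\kappa^{-1/2},\qquad\|p\|_{7s}\le C,\qquad|(u,p)_{\mathcal H}|\ge c .$$
*The constants depend on $u$.*

*Proof.* In this proof we use the Hermitian inner product. Since $u$ is real, this does not affect $|(u,p)_{\mathcal H}|$.

Let $E$ be multiplication by $e_m$ on $\mathcal H$. Its adjoint is $\mathcal Ce_{-m}\Lambda$, so
$$N:=(E^*E)^{-1}=e_{-m}\mathcal Ce_m\Lambda .$$
By (6), we have $N\ge c|m|^{-2s}$ and
$$(Nu,u)_{\mathcal H}=\|\mathcal C(e_m\Lambda u)\|_{\mathcal H}^2\le C_1|m|^{-2s}\|u\|_{\mathcal H}^2 .$$
By Markov's inequality, the spectral subspace $Y$ of $N$ for $[0,2C_1|m|^{-2s}]$ carries at least half of $\|u\|_{\mathcal H}^2$.

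For $v\in Y$, (6) gives
$$\|v\|_s\le C|m|^{-s}\|e_mv\|_s\le C\|v\|_0+C|m|^{-s}\|v\|_s .$$
Thus $\|v\|_s\le C\|v\|_0$ on $Y$ when $|m|$ is large. Projection onto a fixed finite set of Fourier modes is then injective on $Y$, so $\dim Y\le C$. Some unit eigenvector $p\in Y$ therefore satisfies $|(u,p)_{\mathcal H}|\ge c$. Its eigenvalue $\kappa$ satisfies (13), and $\|Ep\|_{\mathcal H}^2=1/\kappa$.

It remains to bound $\|p\|_{7s}$. We have $p=\kappa\,\mathcal C(e_{-m}\Lambda e_m)p$, and the operator in parentheses has weight $\langle l+m\rangle^{2s}$. Splitting its input into the modes $|l|\le|m|$ and $|l|>|m|$ gives $p=S_1p+S_2p$, where
$$\|S_1v\|_r\le C_r\|v\|_{r-2s},\qquad\|S_2v\|_r\le C_r\kappa\|v\|_r .$$
For large $|m|$, the Neumann series inverts $1-S_2$ on $H^r$ for $r=s,3s,5s,7s$. Applying $p=(1-S_2)^{-1}S_1p$ three times gives the bound. ∎

To account for the state error, write $y=q^T\tilde x$ with $q=\Gamma^{-1}PB$. For real $\lambda$ put $v=(i\lambda+A)^{-1}B$ and $F(\lambda)=q^Tv$. The Lyapunov equation gives
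$$2\operatorname{Re}F(\lambda)=-\Gamma^{-1}v^*Qv\le-c(1+\lambda^2)^{-1}. \tag{14}$$
Also $i\lambda F(\lambda)\to q^TB>0$ as $|\lambda|\to\infty$. So $D(\lambda)=1/F(\lambda)$ is $O(1+|\lambda|)$, and the row vector $Z(\lambda)=D(\lambda)q^T(i\lambda+A)^{-1}$ is bounded. Since $ZB=1$, equation (1) gives
$$\frac d{dt}\big[e^{i\lambda t}Z(\lambda)\tilde x\big]=e^{i\lambda t}\big[g(t,x(t))+D(\lambda)y\big]. \tag{15}$$

**Lemma 7.** *Let $\zeta\in\mathbb R$ and $\alpha\in H^{4s}$. Let $\mathcal N\subset\mathbb Z^k$ satisfy $\sum_{n\in\mathcal N}\langle n\rangle^{-2s}(\zeta+\omega_n)^{-2}<\infty$. Put $u_n=\mathcal C(e_{-n}\alpha)$ and*
$$W(x)=i\sum_{n\in\mathcal N}\frac{e_n(x)\,u_n}{\zeta+\omega_n},\qquad \rho(x)=\sum_{n\notin\mathcal N}e_n(x)\,u_n,$$
$$\beta=\sum_l\hat\alpha(l)D(\zeta+\omega_l)e_l-i\sum_{n\in\mathcal N}\frac{\mathcal C_n\alpha}{\zeta+\omega_n},\qquad \eta=\sum_l\hat\alpha(l)Z(\zeta+\omega_l)e_l .$$
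*Then $W(x)$, $\rho(x)$ and $\beta$ belong to $\mathcal H$. Along every solution of (1), the quantity*
$$J(t)=e^{i\zeta t}\big[(g,W(x(t))+\beta)_{\mathcal H}+\eta(x(t))\tilde x\big]$$
*satisfies*
$$\dot J=e^{i\zeta t}\big(g,\ \rho(x(t))+i\zeta\beta\big)_{\mathcal H}. \tag{16}$$
*With centers, the right side has the additional term $e^{i\zeta t}y\,\big((1-\Pi)K_{x(t)},W(x(t))+\beta\big)_{\mathcal H}$.*

*Proof.* Since $H^s$ is an algebra, its elements are bounded multipliers of $H^{-s}$. For any $m\in\mathbb Z^k$ and any coefficients $a_n$, this gives the first of the bounds
$$\Big\|\sum_na_nu_n\Big\|_{\mathcal H}\le C\|e_{-m}\alpha\|_s\Big(\sum_n|a_n|^2\langle n-m\rangle^{-2s}\Big)^{1/2},\qquad \sup|\eta|\le C\|e_{-m}\alpha\|_s. \tag{17}$$
The second holds because $Z$ is bounded and $s>k/2$. Hence the series for $W$ and $\rho$ converge in $\mathcal H$, uniformly in $x$. The series for $\beta$ converge in $H^{2s}$ by (5) and the bound on $D$.

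The distribution $\sum_ne_n(x)e_{-n}$ is the Dirac mass at $x$, so $\sum_ne_n(x)u_n=\alpha(x)K_x$. Termwise differentiation, justified by (17), gives
$$\frac d{dt}\big[e^{i\zeta t}W(x(t))\big]=e^{i\zeta t}\big[\rho(x(t))-\alpha(x(t))K_{x(t)}\big].$$

Let $\alpha_1$ be the first sum in $\beta$. Since $e_nu_n=\mathcal C_n\alpha$, the value of the function $W(x)+\beta$ at the point $x$ is $\alpha_1(x)$. The derivative of the first term of $J$ is therefore
$$e^{i\zeta t}\big[-y\,\alpha_1(x(t))-\alpha(x(t))\,g(t,x(t))+(g,\rho(x(t))+i\zeta\beta)_{\mathcal H}\big].$$
Summing (15) over the Fourier modes of $\alpha$, the derivative of the second term is
$$e^{i\zeta t}\big[\alpha(x(t))\,g(t,x(t))+y\,\alpha_1(x(t))\big].$$
Adding the two proves (16). With centers, $\dot g$ changes by $y(1-\Pi)K_{x(t)}$, which gives the additional term. ∎

**Lemma 8.** *Assume Condition 3. Take a large $m$ from Lemma 5 and $p,\kappa$ from Lemma 6. Let $\delta=|\omega_m|$, define $\mathcal I$ by (9), and put*
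$$[g]=\|g\|_s+\min\big\{\|g\|_{2s},\ |m|^s\|g\|_s,\ |m|^{2s}\|g\|_0\big\}.$$
*The data of Lemma 7 can be chosen so that $\|W(x)+\beta\|_{\mathcal H}\le C|m|^s$ and*
$$|e^{-i\zeta t}J-\mathcal I|\le C\delta\big([g]+|\tilde x|\big),\qquad|\dot J|\le C\delta^2|m|^{-2s}[g]. \tag{18}$$

*Proof.* Put $b=\Lambda p$, so that $\|b\|_{5s}\le C$. Choose
$$\omega'=\frac{\omega_m}{1+\kappa},\qquad\zeta=-\kappa\omega',\qquad\alpha=i\omega'e_mb,\qquad\mathcal N=\{0\}\cup\{n:|\omega_n|\ge2|\zeta|\}.$$
Then $\zeta+\omega_m=\omega'$, $m\in\mathcal N$, and $0<|\zeta|\le C\delta|m|^{-2s}$. For nonzero $n\in\mathcal N$ we have $|\zeta+\omega_n|\ge|\omega_n|/2$. So Lemma 7 applies, by (11).

*The terms $n=0$ and $n=m$.* By (13), these terms of $W(x)$ are $e_mp$ and $-e_m(x)p$. At $x=x(t)$ their sum is $U(t)$. The corresponding two terms of $\beta$ cancel exactly.

*The function $\beta$.* We have $\mathcal C_n\alpha=i\omega'e_m\mathcal C_{n-m}b$. The first sum in $\beta$ equals $i\omega'e_m\sum_l\hat b(l)D(\omega'+\omega_l)e_l$. Hence (5) and (12) give $\|e_{-m}\beta\|_{2s}\le C\delta$. By (6),
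$$\|\beta\|_r\le C\delta|m|^r,\qquad r=0,s,2s. \tag{19}$$

*The other terms of $W$.* Let $W_1$ collect those with $|n|\le2|m|$, and let $W_2$ collect the rest. By (17) and (11), $\|W_2\|_s\le C\delta$. Since $\|u_n\|_0\le C\delta\langle n-m\rangle^{-2s}$, (12) gives $\|W_1\|_0\le C\delta$. Since $\mathcal C$ maps $L^2$ to $H^{2s}$ and $\sup|\alpha|\le C\delta$, (11) gives $\|W_1\|_{2s}\le C\delta|m|^\nu$. By interpolation, $W_1$ also satisfies (19).

These estimates give the bound on $\|W+\beta\|_{\mathcal H}$. By (5) they also give $|(g,W_1+W_2+\beta)_{\mathcal H}|\le C\delta[g]$. As $\sup|\eta|\le C\delta$ by (17), the first part of (18) follows.

*The remainder $\rho$.* Two distinct points of $\{0\}\cup(\mathbb Z^k\setminus\mathcal N)$ have frequencies within $4|\zeta|$ of each other. By Condition 3 they are at least $R_1=c|\zeta|^{-1/s}$ apart, and $R_1\ge c|m|^2\ge2|m|$. Since $2s>k$, a packing bound gives
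$$\sum_{n\notin\mathcal N}\langle n-m\rangle^{-2s}\le CR_1^{-2s}\le C\zeta^2 .$$
So $\|\rho(x)\|_{\mathcal H}\le C\delta|\zeta|$ by (17). Now (16), (19) and (5) give $|\dot J|\le C\delta|\zeta|\,[g]$, which is the second part of (18). ∎

**Theorem 3.** *Assume Condition 3. For every fixed choice of gains and all large $T$,*
$$c\,\ell_2(T)^{-1/2}\le\mathcal E(T)\le C\,\ell_2(T)^{-1/2}.$$
*There is $c_1>0$ such that the same bounds hold for $\mathcal E_\Omega(T)$ whenever the centers are dense enough that $\varepsilon_\Omega:=\sup_x\|(1-\Pi)K_x\|_{\mathcal H}\le c_1T^{-1/2}$.*

*Proof.* The upper bounds are Corollary 1. Apply Lemma 5 to a minimizer $m_0$ in $\ell_2(T)$. The resulting $m$ and $\delta=|\omega_m|$ satisfy
$$|m|^{2s}+T\delta^2\le C\ell_2(T),\qquad |m|\to\infty,\qquad\delta\to0. \tag{20}$$

Use Lemma 6 with $u=1$. Then $\|U(0)\|_{\mathcal H}\ge\kappa^{-1/2}-1\ge c|m|^s$. Take $\tilde x(0)=0$ and, as in Theorem 2, a real unit vector $g(0)$ with $|\mathcal I(0)|\ge c_2|m|^s$. Along the solution, $[g]\le C|m|^s$ and $|\tilde x|\le C$. Hence (18) gives
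$$|\mathcal I(t)|\ge\big(c_2-C\delta-Ct\delta^2|m|^{-2s}\big)|m|^s. \tag{21}$$

Put $T'=\min\{T,\theta|m|^{2s}\delta^{-2}\}$ with a small fixed $\theta>0$. For large $T$, we obtain $|\mathcal I(t)|\ge c_2|m|^s/2$ on $[0,T']$. The first bound of Lemma 4 then gives $\|g(t)\|_0\ge c|m|^{-s}$ at every time in that interval. By (20),
$$\mathcal E(T)^2\ge c\,\frac{T'}T\,|m|^{-2s}\ge\frac{c}{\ell_2(T)} .$$

With centers, write $U(0)=\int K_x\,(\Lambda U(0))(x)\,dx$. This gives
$$\|(1-\Pi)U(0)\|_{\mathcal H}\le C\varepsilon_\Omega|m|^{2s}=o(|m|^s),$$
because $|m|^{2s}\le C\ell_2(T)=o(T)$. We may therefore choose $g(0)$ in $\mathcal H_\Omega$, after reducing $c_2$. By (2), $\int_0^T|y|\le C\sqrt T$. The additional term in Lemma 7 thus changes $J$ by at most $C\sqrt T\varepsilon_\Omega|m|^s\le Cc_1|m|^s$. For small $c_1$ this is absorbed in (21). ∎

The slow initial error in Theorem 3 depends on $T$. The next theorem concerns a single solution, such as the one starting from $\hat f(0)=0$.

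**Theorem 4.** *Assume Condition 3 and fix the gains. For every $\tilde x(0)$ and every nonzero $g(0)\in C^\infty(M)$, there is $c>0$ such that*
$$\frac1T\int_0^T\|g(t)\|_0\,dt\ge\frac c{\ell_2(T)}\qquad\text{for all large }T.$$

*Proof.* Constants here may depend on the initial data. Choose $m$ as in (20) and use Lemma 6 with $u=g(0)$. By (6), $(g(0),e_mp)_{\mathcal H}=O(|m|^{-s})$. Also $|(g(0),p)_{\mathcal H}|\ge c$ and $[g(0)]\le C$. Thus (18) gives $|J(0)|\ge c_3>0$ for large $T$.

Let $T'=\min\{T,\theta|m|^{2s}\delta^{-2}\}$ with $\theta\le1$, and let $a$ be the mean of $\|g\|_0$ over $[0,T']$. At all times $[g]\le C+|m|^{2s}\|g\|_0$. So (18) and Lemma 4 give
$$|J(t)|\le C|m|^{2s}\|g(t)\|_0+C\delta,\qquad\int_0^{T'}|\dot J|\,dt\le C\theta\big(1+|m|^{2s}a\big).$$
Averaging $|J(0)|\le|J(t)|+\int_0^{T'}|\dot J|$ over $[0,T']$ yields
$$c_3\le C|m|^{2s}a+C\delta+C\theta .$$
For small $\theta$ and large $T$ this forces $a\ge c|m|^{-2s}$. The mean over $[0,T]$ is at least $aT'/T\ge c/\ell_2(T)$. ∎

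Because the slow modes rotate before they decay, averaging the estimate cancels them.

**Theorem 5.** *Assume Condition 3 and fix the gains. If $V(0)\le1$, then for all large $T$,*
$$\Big\|f-\frac1T\int_0^T\hat f(t)\,dt\Big\|_0\le C\,\ell_1(T)^{-1/2}.$$

*Proof.* Let $\bar g=\frac1T\int_0^Tg\,dt$ and $R^{2s}=\ell_1(T)/2$. Let $\alpha$ have Fourier support in $|l|\le R/2$, with $\|\alpha\|_0=1$. Apply Lemma 7 with $\zeta=0$ and $\mathcal N=\mathbb Z^k\setminus\{0\}$, as (11) permits. Then $\rho=\mathcal C\alpha$, so
$$\int_M\bar g\,\alpha=\frac{J(T)-J(0)}T .$$

By (17) and (11), $\|W(x)\|_{\mathcal H}+|\eta(x)|\le CR^s$. The first sum in $\beta$ has $H^s$ norm at most $CR^{s+1}$. The operator $\sum_{n\ne0}\mathcal C_n/\omega_n$ has weight
$$w(l)=\sum_{n\ne0}\langle l-n\rangle^{-2s}|\omega_n|^{-1}.$$
For $|l|\le R/2$, the terms with $|n|\le R$ sum to at most $C\Psi(R)$, and the others sum to at most $C$ by (11). With (3), we get $\|\beta\|_s\le CR^s\Psi(R)$ and hence $|J|\le CR^s\Psi(R)$.

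Taking the supremum over $\alpha$ bounds the low modes of $\bar g$. The remaining modes have $L^2$ norm at most $CR^{-s}$, since $\|\bar g\|_{\mathcal H}\le1$. Therefore
$$\|\bar g\|_0\le CR^s\Psi(R)/T+CR^{-s},$$
and (4) finishes the proof. ∎

**Corollary 2.** *For almost every $\omega\in\mathbb R^k$,*
$$\mathcal E_*(T)=T^{-\frac{s}{2s+k-1}+o(1)}.$$
*If $s>k-1$, then for almost every $\omega$ and all fixed gains,*
$$\mathcal E(T)=T^{-\frac{s}{2s+2(k-1)}+o(1)}.$$
*For any $s>k/2$ and fixed gains, $\mathcal E(T)$ is bounded by a negative power of $T$ if and only if $|\omega_n|\ge c|n|^{-\nu}$ for some finite $\nu$.*

*Proof.* The bound $|\omega_n|\ge c|n|^{-\nu}$ implies $\ell_j(T)\ge cT^{2s/(2s+j\nu)}$. For almost every $\omega$ it holds with each $\nu>k-1$, by the Borel–Cantelli lemma. Together with (3), Theorems 2 and 3 give the two exponents.

Corollary 1 gives the "if" part of the last claim. Conversely, $\mathcal E(T)\le CT^{-a}$ implies $\ell_1(T)\ge cT^{2a}$ by Theorem 2. At $T=|n|^{2s}/|\omega_n|$ we have $\ell_1(T)\le2|n|^{2s}$, which bounds $1/|\omega_n|$ by a power of $|n|$. ∎

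Remarks on Theorems 3–5:

1. Classical averaging freezes $g$, computes the steady response of $\tilde x$, and averages the update along the trajectory. The result is $\dot g=\mathcal C\sum_nF(-\omega_n)\hat g(n)e_n$. By (14), its solutions satisfy $\frac d{dt}\|g\|_{\mathcal H}^2\le-c\|g\|_{-1}^2$. Since $\|g\|_0^2\le CR^2\|g\|_{-1}^2+CR^{-2s}\|g\|_s^2$, their error is $O(T^{-s/(2s+2)})$ for every $\omega$. Under Condition 3, Theorem 3 and (3) show that the true error is at least $cT^{-s/(2s+2k-2)}$. For $k\ge3$, averaging thus gives the wrong exponent at every fixed gain. This is consistent with finite-dimensional averaging theorems, whose admissible gains depend on the regressors.
2. The averaged estimate in Theorem 5 requires no knowledge of $\omega$ and no tuning to $T$.
3. Some questions remain open. Without Condition 3, we prove only $c\ell_1^{-1/2}\le\mathcal E\le C\ell_2^{-1/2}$. The lower bounds for a single smooth initial error are not matched by upper bounds here. Our upper bounds for the unaveraged estimate concern its mean square over $[0,T]$, not its value at time $T$.

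## VI. Example

Consider three undamped oscillators with frequencies $\omega=(1,2^{1/3},4^{1/3})$. Let $A_0\in\mathbb R^{6\times6}$ be the block diagonal matrix of the corresponding rotation generators. Put $B=(0,1,0,1,0,1)^T$ and $A=A_0-BB^T$.

The matrix $A$ is Hurwitz. Indeed, an eigenpair $(\lambda,v)$ satisfies $\operatorname{Re}\lambda\,|v|^2=-|B^Tv|^2$. If $B^Tv=0$, then $v$ is an eigenvector of $A_0$, and no such eigenvector is orthogonal to $B$.

Let $M$ be the product of the three unit circles, and let $f$ be any smooth function equal to $B^Tx$ on $M$. Then $M$ is an invariant torus with frequency vector $\omega$. For $n\ne0$, the number $n\cdot\omega$ is a nonzero algebraic integer in $\mathbb Q(2^{1/3})$. Its norm has modulus at least one and its two conjugates are $O(|n|)$. Hence $|n\cdot\omega|\ge c|n|^{-2}$.

The Matérn-$3/2$ kernel used in [12] has $s=3$ on this torus, so Condition 3 holds with $\nu=2$. Thus $\ell_2(T)$ has order $T^{3/5}$ and $\ell_1(T)$ has order $T^{3/4}$. We obtain the following rates.

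| Quantity | Rate |
|---|---|
| Worst-case error with any fixed gains | exact order $T^{-3/10}$ |
| Worst-case error of the best scalar law | exact order $T^{-3/8}$ |
| Error of the averaged fixed-gain estimate | at most $CT^{-3/8}$ |
| Mean $L^2$ error from $\hat f(0)=0$, with fixed gains | at least $cT^{-3/5}$ |

The last bound holds although $f$ is linear on $M$ and the visiting condition of [12] is satisfied for every finite set of centers.

## VII. Conclusion

We have converted the visiting condition for persistence of excitation into a convergence rate and shown that this rate is sharp on quasi-periodic tori with Matérn-type kernels. With fixed gains and a Diophantine exponent below the Sobolev order, the worst-case learning time contains the square of the visiting window. Tuning the gains or averaging the estimate removes one factor of the window. For every nonresonant frequency vector, no scalar law can remove the other.
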